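# Future KL Credit on a Reused Batch: A Bessel Law for Token-Wise Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In off-policy reinforcement learning with verifiable rewards (RLVR), a learner may take many steps on responses it has already collected. With token-wise importance weights and full future KL credit, the expected update is known to vanish only at the proximal optimizer. We ask what this update learns from one finite batch. Unless the batch is exponentially large in the response length, every stationary policy agrees with the reference on all sampled tokens except the last token of each response. We then determine the training dynamics. For general generation trees, rewards, and stale behavior mixtures, the tabular batch flow follows the population flow with each reward advantage multiplied by the Bessel function $J_0(2\sqrt u)$. Here $u$ scales as training time times response length divided by batch size. The multiplier changes sign, and in a solvable problem four passes per batch drive the success probability toward zero. The cause is the omission of past log-ratio costs, which contribute nothing to the expected update. In the same problem, restoring them reduces the batch size needed at convergence from exponential to linear in the response length, and no other constant weight on past costs retains the proximal target.

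## 1 Introduction

Responses are expensive to generate, so policy-gradient methods often make several passes over a batch (Schulman et al., 2017). Later passes are off-policy. Anonymous (2027) shows that one importance ratio per token suffices off policy, provided each token is charged its own and all later KL costs. The population update then has the proximal optimizer as its only stationary policy, and the tabular flow converges to it. Accurate inner solves with periodic reference refresh send the success probability to one.

We study the inner solve on a fixed batch of $N$ responses. Two facts make it differ from the population solve. First, after about $\log N$ tokens each response visits histories that no other response visits, so an expressive policy can memorize its remaining tokens. Second, future KL credit subtracts the memorized log ratios from the reward seen by every earlier token. Each token moves by only $O(1/N)$, but the movements add up along the response.

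Our main result computes this effect. Memorization multiplies the reward advantage by a Bessel function, or by a Laguerre polynomial when steps are discrete. The multiplier becomes negative because late tokens are never charged for earlier ones. They keep moving after the response as a whole has used up its advantage, and the early tokens then receive credit of the wrong sign.

This suggests charging each token for the past as well. Past costs form a history-only baseline, so population theory cannot detect them. On a reused batch they can decide whether anything is learned.

**Contributions.** We identify all stationary policies of the batch update and prove global convergence of its tabular flow (Theorem 1). We derive the limiting dynamics, with error $O_P(\log N/\sqrt N)$, for models that combine shared features with tabular logits (Theorem 2). In a solvable problem, we find a sharp reuse threshold and prove collapse under reference refresh (Theorem 4 and Corollary 5). We also prove an exponential gap in batch size between two estimators with the same expectation (Theorem 6). To our knowledge, these are the first such results for future KL credit on reused data.

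## 2 Related Work

**Future KL credit.** Yao et al. (2026) derive future credit from the on-policy regularized gradient. The guarantees of Anonymous (2027, Theorems 1 and D.3 and Corollary D.4) concern exact expectations. Bai et al. (2026) give a finite-sample guarantee for a projected variant that uses fresh groups. None of these results describes a learner that memorizes its batch.

**Whole-response residuals.** Charging all log ratios at once is an established idea. It underlies path consistency learning (Nachum et al., 2017), trajectory balance (Malkin et al., 2022), and AGRO (Tang et al., 2025). Bai et al. (2026) combine it with token-wise weights and note that the past costs cancel in expectation. Tang et al. (2025) discuss dropping those costs to reduce variance. Zhang (2026) gives token-level and response-level estimators with a common population gradient. Cao et al. (2026) bound the regret of residual minimization over a finite class $\Pi$ in terms of $\log|\Pi|$, which is exponential in the response length for discretized tabular policies. We propose no new residual. Our results concern what is lost when its past part is dropped.

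**Data reuse.** Xiao et al. (2022) show that overparameterized value-learning methods can reach different fixed points on the same data. Mean-field analyses of multi-pass supervised learning track the influence of a sample on its own prediction (Celentano et al., 2021; Yang et al., 2026), and we borrow that viewpoint. Razin et al. (2025) explain decreases in the likelihood of preferred responses through embedding similarity, whereas our sign reversal occurs with independent logits. The link between the integration operator and Bessel or Laguerre functions is classical. We take standard Bessel values and zeros from Watson (1944).

## 3 Future KL Credit on a Finite Batch

The prompt set and generation tree are finite, and each nonterminal history allows at least two tokens. A response $\tau=(a_1,\dots,a_T)$ has histories $h_i=(x,a_{<i})$ of depth $i$. It carries the behavior version $\mu$ that generated it and an advantage $A=R-b(x)$. The reference $\pi_k$, the learner $\pi_\theta$, and all behavior versions have full support. Write

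$$
\ell_i=\log\frac{\pi_\theta(a_i\mid h_i)}{\pi_k(a_i\mid h_i)},\qquad
w_i=\frac{\pi_\theta(a_i\mid h_i)}{\mu(a_i\mid h_i)},\qquad
\psi_i=\nabla_\theta\log\pi_\theta(a_i\mid h_i).
$$

For $\beta>0$, a real number $\gamma$, and a batch $\tau_1,\dots,\tau_N$, define

$$
G_i=A-\beta\sum_{j\ge i}\ell_j-\gamma\beta\sum_{j<i}\ell_j,\qquad
\widehat M_\gamma(\theta)=\frac1N\sum_{n=1}^N\sum_i w_{n,i}G_{n,i}\psi_{n,i}. \tag{1}
$$

The case $\gamma=0$ is the update in Anonymous (2027, Equation (D.4)), and $\gamma=1$ uses the whole-response residual. Since $\mathbb E[w_i\psi_i\mid h_i]=0$, the expectation of $\widehat M_\gamma(\theta)$ is the same for every $\gamma$. The *batch flow* is $\dot\theta=\widehat M_\gamma(\theta)$ with the batch held fixed.

Call position $(n,i)$ *private* if no other response in the batch visits $h_{n,i}$. The private positions of a response form a suffix. Let $s_i=-\log\pi_k(a_i\mid h_i)$ be the surprisal, so that $\ell_i<s_i$.

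**Theorem 1 (The last tokens absorb the advantage).** *Suppose the last position of every response is private.*

*(a) Let $\gamma\ne1$, and let the Jacobian of the token log odds with respect to $\theta$ have full row rank. Then $\widehat M_\gamma(\theta)=0$ if and only if, for every $n$,*

$$
\ell_{n,1}=\dots=\ell_{n,T_n-1}=0,\qquad \ell_{n,T_n}=A_n/\beta .
$$

*(b) Let $\gamma=0$ and use tabular softmax logits. Suppose the private suffix of each response has total surprisal greater than $A_n/\beta$. From any initial logits, the batch flow satisfies $\ell_{n,i}(t)\to\ell^\infty_{n,i}$, where*

$$
\ell^\infty_{n,i}=\min\Big\{s_{n,i},\ A_n/\beta-\sum_{j>i}\ell^\infty_{n,j}\Big\}.
$$

*In particular, every sampled token at a shared history returns to its reference probability.*

The proof is in Appendix A. The rank condition is the one under which the population update has the proximal optimizer as its unique zero. Part (b) also covers a last token whose probability cannot rise enough. Tokens then saturate from the end until the advantage is used up.

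We next describe the dynamics. Let the logits at history $h$ be

$$
z_h=\log\pi_k(\cdot\mid h)+\Phi_h\vartheta+\xi_h,\qquad \theta=(\vartheta,\xi),\qquad \theta(0)=0.
$$

The parameter $\vartheta$ is shared, each $\xi_h$ is free, and $\Phi=0$ gives the tabular model. The batch is i.i.d., including its prompts and behavior versions. For constants $C_0\ge1$ and $0<\alpha<1$, assume the following.

- **(M1) Bounded advantages and token ratios.** $|A|\le C_0$ and $\pi_k(a\mid h)\le C_0\,\mu(a\mid h)$.
- **(M2) Diverse responses.** Given the prompt, each history of depth $i$ has probability at most $C_0\alpha^i$ under $\pi_k$ and under each $\mu$.
- **(M3) Length and features.** Every response has $T\le C_0N$ and $\sum_i\|\Phi_{h_i}\|_{\rm op}\le C_0$.

Under (M2), the privacy hypothesis of Theorem 1 fails with probability at most $C_0N^2\alpha^{T_{\min}}$, where $T_{\min}$ is the shortest length.

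The rate at which a token is memorized, and its sums along a response, are

$$
\kappa_i=\frac1N\,\frac{\pi_k(a_i\mid h_i)}{\mu(a_i\mid h_i)}\,\big\|e_{a_i}-\pi_k(\cdot\mid h_i)\big\|^2,\qquad
S_{ij}=\sum_{l=i}^j\kappa_l,\qquad S=S_{1T},
$$

where $e_a$ is a one-hot vector.

We treat the flow and full-batch steps of size $\eta$ together. For steps, $t$ is a multiple of $\eta$, the integral $\int_0^t f$ means $\eta\sum_{s<t}f(s)$, and $d\ell(s)=\ell(s)-\ell(s-\eta)$. Define

$$
\mathcal B_t(s)=
\begin{cases}
J_0(2\sqrt{st})=\sum_{r\ge0}(-st)^r/(r!)^2 & \text{for the flow},\\[2pt]
L_{t/\eta}(\eta s)=\sum_{r\ge0}\binom{t/\eta}{r}(-\eta s)^r/r! & \text{for steps}.
\end{cases}
$$

**Theorem 2 (Bessel law).** *Assume (M1)–(M3), let $\gamma=0$, and fix $t_0$. Let $\bar\theta$ solve the deterministic equation $\bar\theta(t)=\int_0^t\mathbb E\sum_i w_ig_i\psi_i$, with all terms evaluated along $\bar\theta$ and*

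$$
g_i(t)=A\,\mathcal B_t(\beta S_{iT})-\beta\sum_{j\ge i}\int_{(0,t]}\mathcal B_{t-s}(\beta S_{ij})\,d\ell_j(s). \tag{2}
$$

*Then the batch dynamics $\theta(t)$ satisfy*

$$
\sup_{t\le t_0}\max_x\ \mathrm{TV}\big(\pi_{\theta(t)}(\cdot\mid x),\pi_{\bar\theta(t)}(\cdot\mid x)\big)=O_P\!\left(\frac{\log N}{\sqrt N}\right), \tag{3}
$$

*uniformly over instances with the same $C_0,\alpha,\beta,t_0$. In the tabular model, (3) also holds with (2) replaced by*

$$
g_i(t)=A\,\mathcal B_t(\beta S)-\beta\sum_{j\ge i}\ell_j(t), \tag{4}
$$

*where $S$ may be altered by $O(1/N)$.*

The proof is in Appendix B. The distance in (3) is between distributions of complete responses, so it governs performance on fresh samples. Equation (4) is the population update with the advantage multiplied by $\mathcal B_t(\beta S)$.

**Remark 3.** The form of the multiplier can be seen informally. On a private suffix, $\dot\ell_j\approx\kappa_jG_j$. As a function of time and of the rate $s=S_{iT}$ remaining in the response, the coefficient therefore obeys $\partial_t\partial_sG=-\beta G$. It equals $A$ when $t=0$ or $s=0$, which gives $G=AJ_0(2\sqrt{\beta st})$.

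**From theory to practice.** The relevant scale is the *reuse level* $u=\beta St$. It equals one when memorization, continued at its initial speed, would have moved the response's log ratio to $A/\beta$. Theorem 2 supports the population description when $u\ll1$, and the first step is unaffected because $\mathcal B_0=1$. Our dynamical results concern Euclidean full-batch updates in the stated model. They do not cover Adam or Transformers, and we make no claim about the experiments of Anonymous (2027).

## 4 Algorithm

Theorem 1(a) applies to every $\gamma$ except one. The exception gives the following update for reused batches.

**Update recipe.**

1. **Fix the batch and the reference.** Keep the logged behavior probabilities for all passes.
2. **Sum over the whole response.** On each pass, recompute $G=A-\beta\sum_{j=1}^T\ell_j$.
3. **Keep one ratio per token.** Step along the batch average of $G\sum_iw_i\psi_i$, with $G$ detached.

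This needs no additional model evaluations. It has the same expectation as future credit, so it inherits the population guarantees.

Memorization still occurs, but a private suffix is now charged for what its prefix has learned. It can therefore absorb only the part of the advantage that the prefix has not yet explained. The next section quantifies the difference.

## 5 Exact Evaluation

### 5.1 Main Results

**Protocol.** There is one prompt, the logits are tabular, and $b\in[0,1]$. The first token is binary and determines the reward, $R=a_1$. Its success probability is $p_0\in(0,1)$ under the reference and any fixed value in $(0,1)$ under the behavior policy. It is followed by $m$ tokens that are independent fair bits under both policies.

We measure the *gain* $\operatorname{logit}p-\operatorname{logit}p_0$, where $p$ is the learner's success probability. The proximal optimizer has gain $1/\beta$. Unless stated otherwise, $m=\lfloor2cN\rfloor$ for a fixed $c>0$, so $S=c+O(1/N)$. Put

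$$
u=\beta ct,\qquad \mathcal J(u)=\sum_{r\ge0}\frac{(-u)^r}{(r!)^2},\qquad v(y)=2p(1-p),\qquad \Psi(y)=\int_0^y\frac{dy'}{v(y')},
$$

where $p$ in $v(y)$ is the success probability at gain $y$. For $u\ge0$ we have $\mathcal J(u)=J_0(2\sqrt u)$. Let $j_{\nu,r}$ be the $r$th positive zero of $J_\nu$.

**Theorem 4 (Gain under reuse).** *As $N\to\infty$, the gain of the batch flow converges in probability, uniformly on bounded time intervals, to a deterministic function $y$.*

*(a) For every real $\gamma$ and every fixed $u>0$,*

$$
\lim_{c\to0}\ y=\frac{\mathcal J\big((1-\gamma)u\big)}{\beta}. \tag{5}
$$

*(b) Let $\gamma=0$. For all $c$, $\beta$, and $p_0$,*

$$
y>0\ \text{ if }\ 0<u\le j_{0,1}^2/4\approx1.446,\qquad
y<0\ \text{ if }\ 3.67\approx j_{1,1}^2/4\le u\le j_{0,2}^2/4\approx7.62 .
$$

By (5), the threshold $j_{0,1}^2/4$ cannot be raised, and $\gamma=1$ is the only weight that holds the proximal gain for all $u$. With future credit and a large batch, the learner first approaches the proximal optimizer. It then leaves it and falls below the reference (Table 1).

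*Table 1: Success probability given by (5) for $\beta=0.3$ and $p_0=0.5$.*

| Reuse level $u$ | $0^+$ | $1$ | $1.446$ | $4$ | $12.3$ |
|---|---|---|---|---|---|
| Future credit ($\gamma=0$) | 0.97 | 0.68 | 0.50 | 0.21 | 0.73 |
| Whole response ($\gamma=1$) | 0.97 | 0.97 | 0.97 | 0.97 | 0.97 |

**Corollary 5 (Collapse under reference refresh).** *Let $\gamma=0$. In each round, draw a new batch from the current or an earlier reference, train on it, and make the result the next reference. Train in either of two ways:*

1. *Run the flow for time $4/(\beta c)$, with any $c>0$.*
2. *Take four steps of size $\eta=1/(\beta c)$, where $\eta$ is below a constant depending only on $\beta$.*

*For every $\varepsilon>0$ there is a $K$ such that, with probability tending to one as $N\to\infty$, the success probability after $K$ rounds is below $\varepsilon$.*

In the second schedule, the four reward multipliers are $1,\,0,\,-\tfrac12,\,-\tfrac23$. Their sum is negative.

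We finally compare the two estimators when each is run to convergence on one batch.

**Theorem 6 (Exponential separation at convergence).**

*(a) Let $\gamma=0$, with any $m$ and $N$. With probability at least $1-N^2e^{1/\beta}2^{-m}$, the gain tends to $0$ as $t\to\infty$.*

*(b) Let $\gamma=1$ and $m=\lfloor2cN\rfloor$. With probability tending to one as $N\to\infty$, the batch flow converges as $t\to\infty$. Its final gain tends in probability to the solution $y_c$ of*

$$
y_c+c\,\Psi(y_c)=1/\beta,\qquad\text{so that}\qquad 0<1/\beta-y_c\le c\,\Psi(1/\beta).
$$

For fixed $\beta$, $p_0$, and $\varepsilon$, and long responses, the whole-response update ends within $\varepsilon$ of the proximal gain with $N=O(m/\varepsilon)$. Future credit needs $N=\Omega(2^{m/2})$ to end with any gain. The proofs for this section are in Appendix C.

### 5.2 Ablations

**Clipping the costs.** The practical recipe of Anonymous (2027) replaces each cost by $\chi(\ell_j)=\operatorname{clip}(\ell_j,-\epsilon_F,\epsilon_F)$. Memorized log ratios are $O(1/N)$ per token, so a fixed clip does not reach them. Theorem 2 holds with $\chi(\ell_j)$ in place of $\ell_j$ in (2) and (4), and Corollary 5 holds unchanged.

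**Shortening the window.** If credit is limited to a fixed number $H$ of tokens, memorization changes each coefficient by only $O(H/N)$. On bounded time intervals, the batch dynamics then follow the population dynamics for that window, with the error in (3). This is a benefit of short windows that does not involve variance, although truncation generally moves the population target. Appendix D proves both ablation claims.

## 6 Conclusion

On a reused batch, full future KL credit eventually assigns the whole advantage to the last tokens. Before then, the learner follows a reward multiplied by a Bessel function, which can reverse learning after a few passes. Past costs leave the expected update unchanged, yet they remove this failure in our solvable problem. Theorems 1 and 2 hold for general trees, while our convergence guarantee for $\gamma=1$ is proved only for that problem. Extending it, and measuring the reuse level in language models, remain open.

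**Reproducibility Statement.** The paper contains no experiments. Table 1 evaluates (5), and the appendices contain all proofs.

## A Stationary Policies of the Batch Update

Fix a history $h$ of depth $i$. Write $\pi_a=\pi_\theta(a\mid h)$, and let $\ell(a)$ be the log ratio of token $a$. Summing over the responses that choose $a$ at $h$, put

$$
q_a=\frac1N\sum_n\frac{G_{n,i}}{\mu_n(a\mid h)},\qquad \omega_a=\frac1N\sum_n\frac1{\mu_n(a\mid h)} .
$$

Both vanish if $a$ is unsampled. The logit field at $h$ has components

$$
\pi_a(q_a-\bar q),\qquad \bar q=\sum_b\pi_bq_b. \tag{A.1}
$$

*Proof of Theorem 1(a).* The parameter field is the transposed Jacobian applied to the field in log-odds coordinates. By full row rank, it vanishes exactly when $q_a$ is constant in $a$ at every history. The stated log ratios make every $G_{n,i}$ zero, which proves sufficiency.

For necessity, we show by backward induction on depth that every $G_{n,i}$ vanishes. At a private history some token is unsampled, so the constant is zero and $G_{n,i}=0$.

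A shared history is not the last position of any response. The identity

$$
G_{n,i}=G_{n,i+1}-(1-\gamma)\beta\ell_{n,i} \tag{A.2}
$$

and the induction hypothesis give $q_a=-(1-\gamma)\beta\omega_a\ell(a)$. A nonzero common value would require every token to be sampled and all $\ell(a)$ to have the same strict sign. This is impossible because both policies are normalized. Hence $G_{n,i}=0$.

Now (A.2) gives $\ell_{n,i}=0$ for $i<T_n$, and $G_{n,T_n}=0$ gives $\ell_{n,T_n}=A_n/\beta$. □

Part (b) needs a lemma about a single history.

**Lemma A.1.** *Let $\dot z_a=\pi_a(q_a-\bar q)$ with $q_a=\epsilon_a(t)-\beta\omega_a\ell(a)$. Suppose $\epsilon$ is continuous, is square integrable, tends to zero, and vanishes on unsampled tokens. Then, for every sampled $a$, the function $\ell(a)$ is square integrable and tends to zero.*

*Proof.* **Step 1: find a potential.** Put $d_a=\beta\omega_a\ell(a)$, $\bar d=\sum_a\pi_ad_a$, and

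$$
V=\beta\sum_a\omega_a\big(\pi_a\ell(a)-\pi_a+\pi_k(a\mid h)\big)\ge0 .
$$

Then $\partial V/\partial z_a=\pi_a(d_a-\bar d)$ and $\dot z=-\nabla V+(\operatorname{diag}\pi-\pi\pi^\top)\epsilon$. It follows that

$$
\dot V\le-\tfrac12\|\nabla V\|^2+\tfrac12\|\epsilon\|^2,
$$

so $\nabla V$ is square integrable. Both $\nabla V$ and $\bar d$ extend continuously to the closed simplex. Hence $\bar q$ and $\dot\pi$ are bounded, and $\nabla V$ is uniformly continuous in time. Therefore $\nabla V\to0$.

**Step 2: bound the logits.** The sum of the logits is conserved. Normalize it to zero, so that $\pi_a\le e^{z_a}$. For a sampled token, $q_a$ exceeds $\bar q$ once $z_a$ is sufficiently negative. Sampled logits are thus bounded below.

Suppose some tokens are unsampled. We claim that $\bar q<0$ whenever $t$ is large and their total probability is small. Otherwise the trajectory has a limit point supported on sampled tokens, with $\nabla V=0$ and $\bar d\le0$. On its support, $d_a=\bar d\le0$, so $\pi_a\le\pi_k(a\mid h)$. Its total mass is then less than one, a contradiction.

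For unsampled $a$ we have $\dot z_a=-\pi_a\bar q$, so the claim bounds the largest unsampled logit from below. Moreover,

$$
\frac{d}{dt}e^{-z_a}=\frac{\bar q}{\sum_be^{z_b}}
$$

is the same for all unsampled $a$. The other unsampled logits are therefore bounded below too. Since the sum is zero, $z$ is bounded.

**Step 3: conclude.** Zero lies between the smallest and largest $d_a$, because either some token is unsampled or the $\ell(a)$ do not share a strict sign. By Step 2,

$$
\max_a|d_a|\le2\max_a|d_a-\bar d|\le C\|\nabla V\| .
$$

Step 1 completes the proof. □

*Proof of Theorem 1(b).* The field is smooth and grows at most linearly in the logits, so the flow exists for all time. At a private position, (A.1) gives

$$
\dot\ell_i=r_iG_i,\qquad r_i=\frac{w_i}{N}\|e_{a_i}-\pi\|^2\ge\frac{\pi_{a_i}(1-\pi_{a_i})^2}{N}.
$$

Thus $r_i$ is bounded away from zero while $\ell_i$ stays in a compact subset of $(-\infty,s_i)$.

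For each response, let $i_*$ be the largest index with $\sum_{j\ge i_*}s_j>A/\beta$. By hypothesis this position is private. For $i>i_*$,

$$
G_i\ge\beta\sum_{j\ge i}(s_j-\ell_j)\ge\beta(s_i-\ell_i)>0,
$$

so $\ell_i$ increases to $s_i$.

At $i_*$ we have $G_{i_*}=\beta(\zeta-\ell_{i_*})$, where $\zeta=A/\beta-\sum_{j>i_*}\ell_j$ is nonincreasing with limit $\ell^\infty_{i_*}<s_{i_*}$. The log ratio $\ell_{i_*}$ always moves toward $\zeta$, so it stays in a compact subset of $(-\infty,s_{i_*})$. In the equation

$$
\dot G_{i_*}=\beta\dot\zeta-\beta r_{i_*}G_{i_*},
$$

the forcing is integrable and the damping is bounded away from zero. Hence $G_{i_*}$ is integrable and tends to zero, so it is also square integrable.

Now proceed backward through the remaining visited histories. Every response passing through such a history has its index $i_*$ later. By induction, its coefficient $G_{n,i+1}$ is square integrable and tends to zero. Equation (A.2) and Lemma A.1 give the same properties for $\ell_{n,i}$, and hence for $G_{n,i}$. The resulting limits agree with the stated recursion. □

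## B Proof of the Bessel Law

We first compare the batch with a deterministic system in which each response keeps a record of its own updates. We then solve for that record. Constants $C$ do not depend on $N$, the tree, or the dimensions. Put $\delta=\log N/\sqrt N$ and

$$
\|\theta\|_*=\|\vartheta\|+\sum_j\max_{\operatorname{depth}(h)=j}\|\xi_h\| .
$$

We use three elementary bounds.

- By (M3), $\sum_j|\ell_j(\theta)-\ell_j(\theta')|\le C\|\theta-\theta'\|_*$ on every response.
- By (M1), the weighted logit score $f_j(\theta)=w_j(e_{a_j}-\pi_\theta(\cdot\mid h_j))$ is bounded and Lipschitz in $z_{h_j}$ within any fixed distance of the reference logits.
- Since $\mathbb E[w_j\mid h_j]=1$, assumptions (M2) and (M3) give, for any $\theta$ and any coefficients $g$,

$$
\Big\|\mathbb E\sum_jw_jg_j\psi_j\Big\|_*\le C\sup|g|, \tag{B.1}
$$

and each block of depth $j$ has norm at most $C\alpha^j\sup|g_j|$.

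### B.1 A Comparison Lemma

Allow general coefficients $G_i=A-\beta\sum_jc_{ij}\ell_j$, with deterministic bounded weights $c_{ij}$. A *comparison pair* consists of a deterministic path $\bar\theta(t)$ and deterministic functions $g_i(\tau,t)$ with $|g_i|\le C$ such that, for $t\le t_0$,

$$
\Big\|\bar\theta(t)-\int_0^t\mathbb E\sum_iw_i(\bar\theta)\,g_i\,\psi_i(\bar\theta)\Big\|_*\le\frac CN, \tag{B.2}
$$

$$
\Big|g_i-A+\beta\sum_jc_{ij}\Big(\ell_j(\bar\theta)+\kappa_j\int_0^tg_j\Big)\Big|\le\frac CN . \tag{B.3}
$$

**Lemma B.1.** *Under (M1)–(M3), every comparison pair satisfies (3). Uniformly for $t\le t_0$, the quantities $\max_{n,i}|G_{n,i}-g_i(\tau_n)|$ and $\max_h\|\xi_h-\bar\xi_h\|$ are also $O_P(\delta)$, and $\|\theta\|_*\le C$ with probability tending to one.*

*Proof.* Let $d=\lceil4\log N/\log(1/\alpha)\rceil$. By (M2), all positions deeper than $d$ are private, except with probability at most $C_0N^{-2}$. We work on this event. By (B.1) and (B.2), $\|\bar\theta\|_*\le C$, and depths beyond $d$ contribute at most $C/N$ to this norm.

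**Step 1: control the sampling error.** Let $F(\tau)$ be a deterministic vector function with $\|F\|\le C$. Bounding a maximum by a sum gives

$$
\mathbb E\max_{\operatorname{depth}(h)=j}\Big\|\frac1N\sum_n\mathbf 1\{h_{n,j}=h\}F(\tau_n)-\mathbb E\big[\mathbf 1\{h_j=h\}F\big]\Big\|^2\le\sum_h\frac{C^2\Pr(h)}N\le\frac{C^2}N. \tag{B.4}
$$

Let $\hat\mu(h)$ be the fraction of the batch that visits $h$. Taking $F=1$ shows that, with probability tending to one,

$$
\sum_{j\le d}\max_{\operatorname{depth}(h)=j}\hat\mu(h)\le C. \tag{B.5}
$$

Next compare the batch average of $\sum_jw_j(\bar\theta)g_j\psi_j(\bar\theta)$ with its expectation. Let $\nu(t)$ be the $\|\cdot\|_*$ norm of the difference, restricted to $\vartheta$ and depths at most $d$. Apply (B.4) with $F=f_j(\bar\theta)g_j$ at each depth. The $\vartheta$ block is an average of bounded i.i.d. vectors. Thus $\mathbb E\nu(t)\le Cd/\sqrt N$, and $\int_0^{t_0}\nu=O_P(\delta)$.

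**Step 2: expand the private log ratios.** Define

$$
\mathcal E(t)=\|\vartheta-\bar\vartheta\|+\sum_{j\le d}\max_{\operatorname{depth}(h)=j}\|\xi_h-\bar\xi_h\|+\int_0^t\max_{n,i}|G_{n,i}-g_i(\tau_n)| .
$$

Suppose $\mathcal E\le1$ up to time $t$. Then $\vartheta$ is bounded and $\int_0^t|G_{n,j}|\le C$. For $j>d$, privacy gives

$$
\xi_{h_{n,j}}(t)=\frac1N\int_0^tf_j(\theta)\,G_{n,j}.
$$

As long as this vector has norm at most one, $f_j$ is bounded and the right side is at most $C/N$. For large $N$, its norm is therefore at most $C/N$ throughout. Unvisited histories have $\xi_h=0$, so (M3) gives $\|\theta\|_*\le C$.

Put $\phi_j=\|\Phi_{h_{n,j}}\|_{\rm op}+1/N$, so that $\sum_j\phi_j\le C$. For $j>d$, the logits at $h_{n,j}$ stay within $C\phi_j$ of the reference logits. The mean value theorem and the definition of $\kappa_j$ yield

$$
\ell_{n,j}(\vartheta,\xi)=\ell_{n,j}(\vartheta,0)+\kappa_j\int_0^tG_{n,j}+O(\phi_j/N).
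$$

We also have $\sum_{j>d}|\ell_{n,j}(\vartheta,0)-\ell_{n,j}(\bar\theta)|\le C(\mathcal E+1/N)$ and $\sum_j\kappa_j\le C$. At depths $j\le d$, the log ratios under $\theta$ and $\bar\theta$ differ by at most $C\mathcal E$ in total, and $\sum_{j\le d}\kappa_j\le Cd/N$. Combining these bounds,

$$
\sum_j\Big|\ell_{n,j}(\theta)-\ell_{n,j}(\bar\theta)-\kappa_j\int_0^tg_j(\tau_n)\Big|\le C\big(\mathcal E+d/N\big). \tag{B.6}
$$

By (B.3), it follows that $\max_{n,i}|G_{n,i}-g_i(\tau_n)|\le C(\mathcal E+d/N)$.

**Step 3: close the estimate.** At every sampled position, Step 2 gives

$$
\|f_j(\theta)G_{n,j}-f_j(\bar\theta)g_j(\tau_n)\|\le C(\mathcal E+d/N).
$$

In the block of history $h$, these differences have total weight $\hat\mu(h)$. In the $\vartheta$ block, they have total weight at most $C_0$. Equations (B.2) and (B.5) now give

$$
\mathcal E(t)\le C\int_0^t\mathcal E+\int_0^{t_0}\nu+\frac{Cd}N .
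$$

This holds up to and including the first time that $\mathcal E\ge1$. Gronwall's inequality, in its continuous or discrete form, shows that with probability tending to one there is no such time. It also gives $\sup_{t\le t_0}\mathcal E=O_P(\delta)$.

**Step 4: pass to fresh responses.** On a response that shares no history deeper than $d$ with the batch, the log probabilities under $\theta$ and $\bar\theta$ differ by at most $C(\mathcal E+1/N)$. For each prompt, the other responses have mass at most $C_0N\alpha^d$ under $\pi_k$. Their mass under either learner is at most a constant times this, because $\|\theta\|_*$ and $\|\bar\theta\|_*$ are bounded. This proves (3). □

### B.2 Solving the Comparison System

*Proof of Theorem 2.* Since $\binom{t/\eta}r\eta^r\le t^r/r!$, the function $\mathcal B_t(s)$ is bounded and Lipschitz in $s$ on bounded sets, uniformly in $\eta$. Termwise integration gives, for both time conventions,

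$$
\mathcal B_t(s)+\int_0^t\!\int_0^s\mathcal B_{t'}(s')\,ds'\,dt'=1. \tag{B.7}
$$

For steps, this uses $\sum_{e<E}\binom er=\binom E{r+1}$.

**Step 1: construct the limit.** For steps, the system is an explicit recursion. For the flow, integrating (2) by parts gives a Volterra equation with locally Lipschitz right side, which Picard iteration solves uniquely.

Let $\Lambda(t)$ be the length of the path $\bar\theta$ in $\|\cdot\|_*$. Equation (2) gives $\sup|g(t)|\le C(1+\Lambda(t))$. By (B.1), $\Lambda(t)\le C\int_0^t(1+\Lambda)$. The solution therefore exists up to $t_0$, with $g$ and $\sum_j\int|d\ell_j|$ bounded. It satisfies (B.2) exactly.

**Step 2: verify the coefficient equation.** Put $U_{ij}(t)=\mathcal B_t(\beta S_{ij})$. Each $\kappa_l$ is $O(1/N)$, so a Riemann sum in (B.7) gives

$$
U_{ij}(t)+\beta\sum_{l=i}^j\kappa_l\int_0^tU_{lj}=1+O(1/N).
$$

Multiply the case $j=T$ by $A$. Then, for each $j\ge i$, integrate the identity at time $t-s$ against $-\beta\,d\ell_j(s)$. Adding these equations and exchanging the order of integration gives

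$$
g_i+\beta\sum_{l\ge i}\kappa_l\int_0^tg_l=A-\beta\sum_{j\ge i}\ell_j+O(1/N).
$$

This is (B.3), so Lemma B.1 proves (3).

**Step 3: simplify the tabular case.** Let $\bar\theta$ now be driven by (4). The bounds of Step 1 still apply, and the block bound in (B.1) gives $\int|d\ell_j|\le C\alpha^j$. Define $g$ by (2) along this path. Step 2 again gives (B.3).

We have $|S-S_{iT}|\le Ci/N$, $S_{ij}\le Cj/N$, and $\mathcal B_t(0)=1$. The coefficients (2) and (4) therefore differ by at most

$$
\frac{Ci}N+\frac CN\sum_jj\alpha^j\le\frac{C'i}N,
$$

even if $S$ is altered by $O(1/N)$. The error in (B.2) is at most $C\sum_ii\alpha^i/N=O(1/N)$, and Lemma B.1 applies. □

## C Analysis of the Solvable Problem

### C.1 Gain and Collapse

*Proof of Theorem 4.* **Step 1: build a comparison pair.** Keep the continuation logits fixed. Let the first token have gain $y$ and log ratios $\ell^a$ for $a\in\{0,1\}$, so that $\ell^1-\ell^0=y$. With $A^a=a-b$, $s\in[0,c]$, and $y(0)=0$, solve

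$$
\begin{aligned}
X^a(s,t)&=\int_0^t\!\int_0^sg^a,\\
g^a(s,t)&=A^a-\gamma\beta\ell^a-\beta X^a(s,t)-\gamma\beta\big(X^a(c,t)-X^a(s,t)\big),\\
g_1^a(t)&=A^a-\beta\ell^a-\beta X^a(c,t),\\
\dot y&=v(y)\,(g_1^1-g_1^0).
\end{aligned}
$$

This is an ordinary differential equation for $y$ and two Lipschitz functions $X^a(\cdot,t)$. Its right side is locally Lipschitz with linear growth, so it has a global solution.

Give position 1 the coefficient $g_1^{a_1}$, and give position $i\ge2$ the coefficient $g^{a_1}((m+2-i)/(2N),t)$. The latter depends only on $h_i$, so its expected update vanishes and (B.2) holds. Since $\kappa_i=1/(2N)$ for $i\ge2$, Riemann sums give (B.3). Lemma B.1 proves that the gain converges to $y$.

**Step 2: reduce to two scalar equations.** Put $D=g_1^1-g_1^0$, $g=g^1-g^0$, and $X=X^1-X^0$. Then

$$
D=1-\beta y-\beta X(c,t),\qquad g+(1-\gamma)\beta X=1-\gamma+\gamma D .
$$

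Solve the second equation by its Neumann series, using $u=\beta ct$ as time. This gives

$$
\beta X(c,\cdot)=Q*(1-\gamma+\gamma D),\qquad Q(u)=\sum_{r\ge0}\frac{(-(1-\gamma)u)^r}{r!\,(r+1)!},
$$

where $*$ is convolution on $[0,u]$. Since $(1-\gamma)\int_0^uQ=1-\mathcal J((1-\gamma)u)$, we obtain

$$
\beta y=\mathcal J((1-\gamma)u)-D-\gamma\,Q*D,\qquad \beta\frac{dy}{du}=\frac{v(y)}c\,D. \tag{C.1}
$$

**Step 3: let $c\to0$.** Differentiate the first equation in (C.1). On any bounded interval of $u$, almost everywhere,

$$
\frac{d|D|}{du}\le-\frac{v(y)}c|D|+C\Big(1+\sup_{[0,u]}|D|\Big),
$$

with $C$ independent of $c$ and $D(0)=1$. Dropping the negative term and applying Gronwall's inequality bounds $D$ uniformly in $c$. Equation (C.1) then bounds $y$, so $v(y)\ge v_0>0$. Restoring the negative term gives $|D(u)|\le e^{-v_0u/c}+Cc$. Substitution in (C.1) proves (a).

**Step 4: determine the sign for every $c$.** When $\gamma=0$, (C.1) becomes

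$$
\dot y=v(y)\big(\mathcal J(\beta ct)-\beta y\big). \tag{C.2}
$$

The variable $Y=\Psi(y)$ has the sign of $y$. It satisfies $\dot Y=\mathcal J(\beta ct)-r(t)Y$, where $r=\beta y/Y\in(0,\beta/2]$ is extended continuously at $y=0$. Hence

$$
Y(t)=\int_0^tW(s)\,\mathcal J(\beta cs)\,ds,\qquad W(s)=\exp\Big(-\int_s^tr\Big),
$$

with $W$ positive and strictly increasing.

If $2\sqrt u\le j_{0,1}$, the integrand is positive on $[0,t)$, so $Y>0$. If $j_{1,1}\le2\sqrt u\le j_{0,2}$, it changes sign once, from positive to negative, at some $s_0$. Therefore

$$
Y(t)<W(s_0)\int_0^t\mathcal J(\beta cs)\,ds=\frac{W(s_0)}{\beta c}\sqrt u\,J_1(2\sqrt u)\le0,
$$

where the last inequality uses $j_{0,2}<j_{1,2}$. This proves (b). □

*Proof of Corollary 5.* **Step 1: identify the map for one round.** Fix a number of rounds. By induction and Lemma B.1, with probability tending to one every reference lies within bounded $\|\cdot\|_*$ distance of the initial one. On this event, each round satisfies (M1)–(M3) with constants independent of $N$. Also $\sum_j|\kappa_j-1/(2N)|\le C/N$, so we may use (4) with $S=c$.

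The continuation logits do not move under (4), because their coefficients depend only on $a_1$. The first token follows (C.2), or its discrete version, from the current success probability. Each round thus applies, up to $o_P(1)$, a fixed continuous map $\mathcal T:(0,1)\to(0,1)$ to that probability.

**Step 2: show that the map decreases.** For the flow, $u=4$, and Theorem 4(b) gives $\mathcal T(p)<p$. For steps,

$$
y_{e+1}=y_e+\eta\,v(y_e)\big(L_e(1)-\beta y_e\big),\qquad y_0=0,\qquad \sum_{e=0}^3L_e(1)=-\tfrac16 .
$$

Put $\lambda=\eta v(0)\le\eta/2$. Since $|(\log v)'|\le1$, we get $y_4=-\lambda/6+O(\lambda^2)$ with a constant depending only on $\beta$. Thus $\mathcal T(p)<p$ for all $p$ when $\eta$ is small.

In both cases the iterates of $\mathcal T$ decrease. A positive limit would be a fixed point, so they tend to zero. Choose $K$ with $\mathcal T^K(p_0)<\varepsilon$. □

### C.2 Separation at Convergence

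*Proof of Theorem 6(a).* Let $r=\lfloor1/(\beta\log2)\rfloor+1$, so that $r\log2>1/\beta\ge A/\beta$ and $2^r\le2e^{1/\beta}$. If $r>m$, the claimed bound is vacuous. Otherwise, the strings formed by the first $m-r$ continuation bits are pairwise distinct, except with probability at most

$$
\binom N2\,2^{r-m}\le N^2e^{1/\beta}2^{-m}.
$$

When they are distinct, the last $r$ positions of every response are private. Theorem 1(b) then gives $\ell_{n,1}\to0$, so the gain tends to zero. □

*Proof of Theorem 6(b).* Lemma B.1 covers only bounded times. We use it to reach a neighborhood of the limit, and then prove contraction there.

**Step 1: solve the comparison system.** For $\gamma=1$, (C.1) gives $D=1-\beta y-\beta c\int_0^tD$, and $\int_0^tD=\Psi(y)$. Hence

$$
\dot y=v(y)\big(1-\beta y-\beta c\,\Psi(y)\big),
$$

so $y$ increases to $y_c$ and $\dot y\to0$. The coefficients $g^a=g_1^a$ do not depend on position and satisfy $\dot g^a=-\beta\dot\ell^a-\beta cg^a$. They therefore tend to zero.

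Let $\theta_c$ be the limit of $\bar\theta$, which has gain $y_c$ and fair continuation bits. Write $\|\theta\|_\infty=\max_h\|\xi_h\|$, and let $\|G\|_N$ be the root mean square of the $N$ response coefficients. By Lemma B.1, for every $\epsilon>0$ there is a fixed $t_0$ such that, with probability tending to one,

$$
\|\theta(t_0)-\theta_c\|_\infty+\|G(t_0)\|_N\le\epsilon. \tag{C.3}
$$

The constants below do not depend on $t_0$ or $N$.

**Step 2: write the exact residual dynamics.** The batch flow satisfies $\dot G=-\beta\,\Gamma(\theta)G$, where $\Gamma=\sum_j\Gamma_j$ and

$$
(\Gamma_j)_{nn'}=\frac1N\big\langle\psi_{n,j},\,w_{n',j}\psi_{n',j}\big\rangle .
$$

Each $\Gamma_j$ is block diagonal, with one block of size $N\hat\mu(h)$ for each history of depth $j$. By (B.5), privacy beyond depth $d$, and $m\le2cN$, the sum of $\max_h\hat\mu(h)$ over all depths is bounded. Consequently, when $\|\theta-\theta_c\|_\infty\le1$,

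$$
\|\Gamma(\theta)-\Gamma(\theta_c)\|_{\rm op}\le C\|\theta-\theta_c\|_\infty,\qquad \|\dot\theta\|_\infty\le C\|G\|_N . \tag{C.4}
$$

**Step 3: analyze the matrix at $\theta_c$.** Let $P$ be the orthogonal projection onto vectors whose $n$th entry depends only on $a_{n,1}$. The matrix $\Gamma_1=P\Gamma_1P$ has rank one, bounded norm, and trace $\lambda>0$. Thus

$$
e^{-s\Gamma_1}=I+\frac{e^{-s\lambda}-1}{\lambda}\,\Gamma_1
$$

has norm at most $1+Cs$.

The matrix $\Gamma'=\sum_{j\ge2}\Gamma_j$ is a sum of Gram matrices, since the continuation ratios equal one. Each depth beyond $d$ contributes $I/(2N)$, so $\Gamma'\succeq(c/2)I$ for large $N$.

Let $N_{ha}$ count the responses that choose $a$ at $h$. On the range of $P$, the matrix $\Gamma_j$ with $j\ge2$ multiplies the $n$th entry by $\pm(N_{h1}-N_{h0})/(2N)$, where $h=h_{n,j}$. By (B.4) with $F=2a_j-1$, the depths up to $d$ contribute $O_P(\delta)$ in total. Hence $\|(\Gamma'-cI)P\|_{\rm op}=o_P(1)$.

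By symmetry of $\Gamma'$, the matrix $\Gamma(\theta_c)$ is within $o_P(1)$ of the block diagonal matrix

$$
\Gamma_*=\Gamma_1+cP+(I-P)\Gamma'(I-P),\qquad \|e^{-s\Gamma_*}\|_{\rm op}\le Ce^{-cs/3}.
$$

**Step 4: trap the flow.** By (C.4), variation of constants, and Gronwall's inequality, there is a fixed $r_0>0$ with the following property. With probability tending to one, as long as $\|\theta-\theta_c\|_\infty\le r_0$ after time $t_0$,

$$
\|G(t)\|_N\le Ce^{-\beta c(t-t_0)/4}\,\|G(t_0)\|_N .
$$

By (C.3) and (C.4), the path traveled during this period has length at most $C\epsilon$. For small $\epsilon$, the flow therefore never leaves the neighborhood, and it converges to a point within $C\epsilon$ of $\theta_c$. Since $\epsilon$ is arbitrary, the final gain tends in probability to $y_c$. The bound on $1/\beta-y_c$ follows from $0<y_c<1/\beta$ and the monotonicity of $\Psi$. □

## D Clipping and Finite Windows

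**Clipping.** Replace $\ell_j(\bar\theta)$ by $\chi(\ell_j(\bar\theta))$ in (B.3), and put $x_j=\kappa_j\int_0^tg_j=O(1/N)$. For large $N$,

$$
\chi(\ell_j(\bar\theta)+x_j)=\chi(\ell_j(\bar\theta))+x_j
$$

unless $|\ell_j(\bar\theta)|>\epsilon_F/2$. There are at most $C/\epsilon_F$ such positions, and each contributes an error $O(1/N)$. Since $\chi$ is 1-Lipschitz, (B.6) holds for the clipped costs. Clipping does not increase total variation in time, so the rest of Appendix B applies with $\chi(\ell_j)$ as the cost.

In Corollary 5, the restoring term $\beta y$ becomes $\beta(\chi(\ell^1)-\chi(\ell^0))$, which is $y$ times a number in $[0,\beta]$. The weight $W$ remains positive and nondecreasing, and $J_1(4)<0$, so the flow still has negative gain at $u=4$. The four-step expansion is unchanged to first order.

**Finite windows.** Take $c_{ij}=\mathbf 1\{i\le j<i+H\}$. Let $\bar\theta$ follow the population dynamics with $g_i=A-\beta\sum_jc_{ij}\ell_j$. These coefficients are bounded by (B.1) and Gronwall's inequality, and (B.2) holds exactly. The remaining term in (B.3) is $O(H/N)$, so Lemma B.1 applies for every fixed $H$. □
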